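# Independent components in finance: completeness, affine models and hazard rates

Claude

*Autonomous unpublished manuscript*

**Summary.** Positive arbitrage free price processes are filtered likelihood processes, and independent repetition of the underlying experiment multiplies the prices. We ask when such products, and their limits, can be hedged with a fixed number of assets. The first result is a Koopman–Pitman–Darmois theorem for markets. Assume that all predictable variations are absolutely continuous, and that the returns have bounded jumps and a predictable variation with an exponential moment. Then a product of $n>m$ i.i.d. components can be hedged with $m$ square integrable assets if and only if the component is an affine Volterra model with $m$ factors. The second result classifies the complete Itô type markets which are limits of i.i.d. products. It holds for any number of assets, provided the mean covariance is invertible and the normalized spot covariance is Hölder continuous in mean square. These limits are exactly the models of Volterra–Heston type whose kernel satisfies explicit diagonality and positivity conditions. Each of them is a limit of self-exciting hazard models. If the Hölder exponent exceeds $1/2$, the volatility is deterministic. No Markov property is assumed.

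*AMS 2020 subject classification:* Primary 91G15, 60G44; Secondary 62B15, 60E07, 60H20, 60G55

*Key words and phrases:* filtered likelihood process, product experiment, complete market, infinite divisibility, affine Volterra process, hazard rate, rough volatility

## 1 Introduction

By a *market* we mean a vector $X=(X^1,\dots,X^d)$ of strictly positive discounted price processes on $[0,T]$, with $X^i_0=1$, which are martingales under a fixed measure $Q$. According to Janssen and Tietje (2013a), a market is the same object as a filtered statistical experiment $\{Q_1,\dots,Q_d,Q\}$ of equivalent measures, through

$$X^i_t=\frac{dQ_{i|\mathcal F_t}}{dQ_{|\mathcal F_t}},\qquad t\in[0,T].\tag{1.1}$$

Repeating the experiment $n$ times independently gives the market

$$X^{[n]}=X^{(1)}X^{(2)}\cdots X^{(n)},\tag{1.2}$$

where the *components* $X^{(j)}$ are independent copies of $X$ and the product is taken coordinatewise.

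Janssen and Tietje (2013b) studied (1.2) for lifetime data under local alternatives with bounded tangents. Their limit is a Black–Scholes market whose deterministic volatility is a hazard rate derivative. Random volatility enters their limit theorems through an additional scale variable shared by all components. This raises two questions. Which products (1.2) can be hedged with a number of assets that does not grow with $n$? Which complete markets can arise as limits of such products when the components are arbitrary?

Section 2 answers the first question for square integrable hedging instruments with absolutely continuous predictable variation, and for returns which are regular in the sense of Definition 2.2. The statistical prototype is the theorem of Darmois (1935), Koopman (1936) and Pitman (1936). Under smoothness conditions it says that $n$ i.i.d. observations admit a sufficient statistic of dimension $m<n$ only in an exponential family. In Theorem 2.3 the dimension of the statistic is replaced by the number of hedging instruments. Exponential families are replaced by models whose returns are deterministic integrals of a martingale $M$ with

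$$[M^i,M^j]_t=b^{ij}(t)+\int_0^t\kappa^{ij}(t,s)\,dM_s,\qquad b,\kappa\text{ deterministic}.\tag{1.3}$$

Jumps are allowed, and the lifetime model is an example.

Section 3 treats the second question. A complete limit whose returns have fourth moments satisfies (1.3). Theorem 3.4 gives the full classification for Itô type markets with invertible mean covariance whose normalized spot covariance is Hölder continuous in mean square. It also extends the link between volatility and hazards: every such limit is a limit of counting process models whose hazard rates are computed from its volatility kernel. Section 4 draws two conclusions within this class. A random volatility cannot have Hölder exponent above $1/2$. For one asset, a complete product of two i.i.d. components is a product of arbitrarily many.

The models which appear are known in special cases. Abi Jaber, Larsson and Pulido (2019) introduced affine Volterra processes, which include the rough Heston model of El Euch and Rosenbaum (2019). Sufficient conditions for existence with non-convolution kernels are given by Abi Jaber, Alfonsi and Szulda (2025). Jaisson and Rosenbaum (2016) obtained rough square root processes as limits of particular Hawkes processes.

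Two earlier characterizations are closest to ours. For Markov families, additivity in the initial state leads to affine processes, see Shiga and Watanabe (1973) and Duffie, Filipović and Schachermayer (2003). Gatheral and Keller-Ressel (2019) characterized the one factor forward variance models whose cumulant generating function is assumed to be affine. Here we start from a single law and assume neither a Markov structure nor a transform formula. The affine form is a consequence of independence and hedging. For limits of product experiments without a filtration we refer to Janssen, Milbrodt and Strasser (1985).

## 2 Hedging in product experiments

All filtrations satisfy the usual conditions, $L^2(Q)$ is separable, and $E$ denotes expectation under $Q$. The *return process* $R$ of a market is given by $R^i=\int dX^i/X^i_-$, so that $X^i=\mathcal E(R^i)$.

**Definition 2.1** *A market $X$ with filtration $(\mathcal F_t)$ has a completion of order $m$ if there are a subfiltration $(\mathcal G_t)$ and a square integrable $\mathbb R^m$-valued $(\mathcal F_t)$-martingale $N$ with absolutely continuous $\langle N\rangle$ such that*

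*(i) $X$ and $N$ are adapted to $(\mathcal G_t)$;*

*(ii) the portfolio values $c+\int_0^T\xi\,dN$, with $c\in\mathbb R$ and $\xi$ bounded, simple and $(\mathcal G_t)$-predictable, are dense in $L^2(\mathcal G_T)$.*

*The market is complete if one can take $N=R$ and the filtration generated by $X$.*

By (ii), $E(F|\mathcal F_t)$ is $\mathcal G_t$-measurable for $F\in L^1(\mathcal G_T)$. Hence $(\mathcal G_t)$-martingales are $(\mathcal F_t)$-martingales, and compensators of $(\mathcal G_t)$-adapted processes agree in both filtrations. Every square integrable $(\mathcal G_t)$-martingale is a constant plus an integral of $N$, so it has no fixed times of jumps. It also follows that completeness depends only on the law of the market.

For a square integrable martingale $M$ with $M_0=0$, let $\mathcal H(M)$ be the closed linear span in $L^2(Q)$ of $1$ and all $M^i_t$. Its elements are the variables $c+\int_0^Th\,dM$ with *deterministic* $h$. The space is stable under $E(\cdot|\mathcal F_t)$.

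**Definition 2.2** *A martingale $Z$ with $Z_0=0$ is regular if its jumps are bounded, $\langle Z\rangle$ is absolutely continuous, and $E\exp(\varepsilon\langle Z\rangle_T)<\infty$ for some $\varepsilon>0$. A vector $M$ of regular martingales is affine if $[M^i,M^j]_t\in\mathcal H(M)$ for all $i,j,t$, that is, if (1.3) holds.*

If $|\lambda\Delta Z|\le1$, then $\exp(\lambda Z-\lambda^2\langle Z\rangle)$ is a supermartingale. By the Cauchy–Schwarz inequality, $|Z_T|$ has an exponential moment when $Z$ is regular. The same holds for $[Z]_T$, because $[Z]-\langle Z\rangle$ is again regular.

**Theorem 2.3** *Let $X$ be a market with regular returns and let $m\ge1$. Equip $X^{[n]}$ with the product filtration. The following assertions are equivalent:*

*(1) $X^{[n]}$ has a completion of order $m$ for some $n>m$.*

*(2) $X^{[n]}$ has a completion of order $m$ for every $n$.*

*(3) There is an $\mathbb R^m$-valued affine martingale $M$ such that $R=\int\beta\,dM$ for a deterministic matrix function $\beta$.*

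**Remark 2.4 (Statistical meaning)** Either $X^{[n]}$ needs at least $n$ hedging instruments for every $n$, or the number needed stays bounded. By (1.1), $\mathcal G_t$ is sufficient for the product experiment at time $t$. The property noted after Definition 2.1 corresponds to transitivity in the sense of Bahadur (1954). Thus a completion is a sequentially sufficient reduction of the data, and $m$ measures its dimension.

**Example 2.5 (Lifetimes)** Let $T=1$, let $\tau$ be uniformly distributed, and put $M_t=1_{\{\tau\le t\}}-\int_0^{t\wedge\tau}(1-s)^{-1}ds$. This martingale is regular, and

$$[M]_t=1_{\{\tau\le t\}}=t+\int_0^t\frac{1-t}{1-s}\,dM_s .$$

An alternative with hazard ratio $1+\beta$ has return process $\int\beta\,dM$. So the product models of Janssen and Tietje (2013b) satisfy (3) with $m=1$.

We prepare the proof by two lemmas. For a variable or process $Z$ of one component, write $Z^\Sigma=Z^{(1)}+\dots+Z^{(n)}$. Note that $Z^\Sigma=0$ a.s. implies $Z=0$ a.s. Independent local martingales are orthogonal, and if they have no fixed times of jumps they never jump together. Their square bracket then vanishes. For local martingales $Z,Z'$ starting at $0$ without fixed times of jumps we therefore have

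$$[Z^\Sigma,Z'^\Sigma]=[Z,Z']^\Sigma,\qquad\prod_j\mathcal E(Z^{(j)})=\mathcal E(Z^\Sigma).\tag{2.1}$$

**Lemma 2.6** *Let $X$ be any market such that $X^{[n]}$ has a completion of order $m<n$. Let $\mathcal A$ be the space of square integrable martingales $Z$ of one component with $Z_0=0$ for which $Z^\Sigma$ is $(\mathcal G_t)$-adapted.*

*(a) For $Z_1,\dots,Z_k\in\mathcal A$ the matrix $(\langle Z_i,Z_j\rangle)$ has a Lebesgue density $a_t$, and for a.e. $t$*

$$\operatorname{rank}Ea_t\le m_t:=\operatorname{rank}E(d\langle N\rangle_t/dt)\le m .$$

*(b) Let $X^{[n]}$ be complete, with $n>d$ and $(\mathcal G_t)$ its own filtration. Then $R^i\in\mathcal A$, and $R^\Sigma$ is the return process of $X^{[n]}$. Every $F\in L^2(\mathcal F_T)$ for which $F^\Sigma$ is $\mathcal G_T$-measurable belongs to $\mathcal H(R)$.*

**Proof:** (a) Each $Z_i^\Sigma$ is an integral of $N$, and $\langle Z_i^\Sigma,Z_j^\Sigma\rangle=\langle Z_i,Z_j\rangle^\Sigma$. So the density exists, and for a.e. $t$ we have $\operatorname{rank}a^\Sigma_t\le m_t$ a.s.

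Fix such a $t$ and suppose that $\operatorname{rank}Ea_t>m_t$. For every subspace of dimension at most $m_t$, the range of $a_t$ is then with positive probability not contained in it. The range of a sum of positive semidefinite matrices is the sum of their ranges. By independence and induction, $a_t^{(1)}+\dots+a_t^{(j)}$ has rank at least $j$ with positive probability for each $j\le m_t+1$. Since $m_t+1\le n$, this is a contradiction.

(b) The process $\log X^{[n]}=(\log X)^\Sigma$ has no fixed times of jumps, so $X$ has none. By (2.1) we get $N=R^\Sigma$ and $E[R^i]_T<\infty$. Hence $R^i\in\mathcal A$.

Put $Z_t=E(F|\mathcal F_t)-EF$. Then $Z^\Sigma$ is the centered martingale of $F^\Sigma$, so $Z\in\mathcal A$. The mean density matrix of $R$ already has rank $m_t$, and by (a) adjoining $Z$ does not raise the rank. Thus there is a deterministic measurable $h$ with $E\langle Z-\int h\,dR\rangle_T=0$. $\square$

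Equation (1.3) is a Volterra version of the structure equations of Émery (1989). The closure under brackets used next is related to the calculus of Friz, Gatheral and Radoičić (2022).

**Lemma 2.7** *An affine martingale $M$ satisfies condition (ii) of Definition 2.1 in its own filtration.*

**Proof:** Let $\mathcal H_\infty$ consist of the elements of $\mathcal H(M)$ with moments of all orders. We identify them with their martingales.

For $Z,Z'\in\mathcal H_\infty$ we have $[Z,Z']_t\in\mathcal H_\infty$. For bounded integrands $h,h'$ this follows from (1.3) by a monotone class argument. In general, restrict both integrands to $\{|h|+|h'|\le\ell\}$ and let $\ell\to\infty$, with $([Z]_T[Z']_T)^{1/2}$ as dominating variable.

The continuous compensator $\langle Z,Z'\rangle_t$ is an $L^2$-limit of sums of conditional expectations of increments of $[Z,Z']$. So it lies in $\mathcal H_\infty$ too. The martingale $[Z,Z']-\langle Z,Z'\rangle$ has jumps $\Delta Z\Delta Z'$. By iteration, $\sum_{s\le t}\Delta Z^1_s\cdots\Delta Z^k_s\in\mathcal H_\infty$ for $k\ge3$ and $Z^i\in\mathcal H_\infty$.

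Let $\mathcal S$ be the $L^2$-closure of the portfolio values. We show by induction on $k$ that every product of $k$ elements of $\mathcal H_\infty$ belongs to $\mathcal S$. The case $k=1$ is clear. By Itô's formula,

$$\prod_iZ^i_T=\prod_iZ^i_0+\sum_{\emptyset\ne J\subset\{1,\dots,k\}}\int_0^T\prod_{i\notin J}Z^i_{s-}\,dC^J_s ,$$

where $C^{\{i\}}=Z^i$, $C^{\{i,j\}}=[Z^i,Z^j]$, and $C^J=\sum\prod_{i\in J}\Delta Z^i$ for $|J|\ge3$.

The terms with $|J|=1$ lie in $\mathcal S$. Every other term is the $L^2$-limit of its Riemann sums, by dominated convergence. Each summand of such a sum is a product of $k-|J|+1<k$ elements of $\mathcal H_\infty$. This completes the induction.

Thus $\mathcal S$ contains all polynomials in finitely many $M^i_t$. They are dense because these variables have exponential moments. $\square$

**Proof of Theorem 2.3:** Assume (3). By (2.1), $M^\Sigma$ is affine and $X^{[n]}$ has return process $\int\beta\,dM^\Sigma$. Lemma 2.7 gives (2), and (2) implies (1).

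Now assume (1). The space $\mathcal A$ of Lemma 2.6 is closed and stable under bounded deterministic integrands. Let $\mathcal A_0$ be the subspace of its regular elements. It contains the $R^i$.

*Step 1: construction of $M$.* Choose an $L^2$-dense sequence $(Z_l)$ in $\mathcal A_0$. Let $l_1(t)<l_2(t)<\dots$ be the indices $l$ at which the rank of the mean density matrix of $Z_1,\dots,Z_l$ at time $t$ increases. By Lemma 2.6(a) there are at most $m$ of them. Put

$$M^i=\sum_l\varepsilon_l\int1_{\{l_i(s)=l\}}\,dZ_l(s),\qquad i\le m .$$

Here $\varepsilon_l>0$ is so small that the jumps of $\varepsilon_lZ_l$ and the subgaussian Orlicz norm of $\varepsilon_l\langle Z_l\rangle_T^{1/2}$ are at most $2^{-l}$. Then $M^i\in\mathcal A_0$. By the choice of the indices, every $Z_l$ is a deterministic integral of $M$. Hence $\mathcal H(M)$ contains the terminal values of all elements of the closure of $\mathcal A_0$. In particular $R=\int\beta\,dM$.

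*Step 2: approximation of the brackets.* It remains to show that $F=[M^i,M^j]_t$ lies in $\mathcal H(M)$. The variable $|F|$ has an exponential moment, and $F^\Sigma$ is $\mathcal G_T$-measurable by (2.1). For small $\varepsilon>0$ put

$$D_s=E(e^{\varepsilon F}|\mathcal F_s)/Ee^{\varepsilon F},\qquad Z^\varepsilon=\int dD/D_- .$$

The product of the $n$ copies of $D$ is a square integrable $(\mathcal G_s)$-martingale with mean $1$. It starts at $1$ and has no fixed times of jumps, and therefore the same is true of $D$. By (2.1), $(Z^\varepsilon)^\Sigma$ is the stochastic logarithm of this product, so it is $(\mathcal G_s)$-adapted.

As $\varepsilon\to0$, we have $(D_T-1)/\varepsilon\to F-EF$ in every $L^p$. The inequalities of Jensen and Doob give $\sup_s|1/D_s-1|\to0$ in every $L^p$. By the Burkholder–Davis–Gundy inequality, $Z^\varepsilon\in\mathcal A$ for small $\varepsilon$, and $Z^\varepsilon_T/\varepsilon\to F-EF$ in $L^2$.

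*Step 3: $Z^\varepsilon$ lies in the closure of $\mathcal A_0$.* Let $Z^{\varepsilon,\ell}$ be $Z^\varepsilon$ minus the compensated sum of its jumps larger than $\ell$. It has bounded jumps and tends to $Z^\varepsilon$ in $L^2$ as $\ell\to\infty$. It lies in $\mathcal A$, because different copies never jump together and compensators agree in both filtrations.

Let $\nu$ be the compensator of the jump measure of $Z^\varepsilon$. Consider the Hellinger process

$$\Psi=\tfrac18\langle (Z^{\varepsilon})^c\rangle+\tfrac12(\sqrt{1+x}-1)^2*\nu .$$

It is continuous, and by Itô's formula $\sqrt D\,e^\Psi$ is a positive local martingale. The Cauchy–Schwarz inequality yields $Ee^{\Psi_T/2}\le(ED_T^{-1/2})^{1/2}<\infty$. Since $\langle Z^{\varepsilon,\ell}\rangle\le C_\ell\Psi$, the martingale $Z^{\varepsilon,\ell}$ is regular.

Steps 1–3 show that $F\in\mathcal H(M)$. Hence $M$ is affine. $\square$

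## 3 Volatility and hazard rates in the limit models

### (I) Limits of independent components

**Definition 3.1** *A market is a limit of independent components if its finite dimensional distributions are weak limits, as $n\to\infty$, of those of products of $n$ i.i.d. markets. The law of the component may depend on $n$ and is otherwise arbitrary.*

**Proposition 3.2** *Let $X$ be complete and a limit of independent components. Then, for every $n$, it has the law of a product of $n$ i.i.d. markets. If $E|R_T|^4<\infty$, then (1.3) holds with $M=R$.*

**Proof:** The finite dimensional distributions of $Y=\log X$ are limits of i.i.d. sums and hence infinitely divisible. Their $n$-th convolution roots are consistent and define a process $Y'$. It is continuous in probability, because $Y$ is. Put $X'=\exp Y'$. Its coordinates have mean $1$.

Fix $i$ and $t_1,\dots,t_k\le s<t$. For $r\in\{s,t\}$ consider the characteristic function

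$$\varphi_r(u)=E\Big(X^i_r\exp\big(\mathrm i\textstyle\sum_lu_l\cdot Y_{t_l}\big)\Big),$$

and define $\varphi'_r$ in the same way from $X'$. Then $\varphi_r=(\varphi'_r)^n$. As $n$ is arbitrary, $\varphi_r$ is infinitely divisible and has no zeros. Therefore $\varphi_s=\varphi_t$ implies $\varphi'_s=\varphi'_t$.

Thus $X'$ is a martingale in its own filtration. Its càdlàg version is the required component. For the last assertion take $n>d$, apply Lemma 2.6(b) to the square brackets of the returns of $X'$, and sum over the copies. $\square$

### (II) Itô type limits

We now consider continuous markets which satisfy the following condition.

**(A)** *We have $dR=\beta(t)\,dM$, where $\beta$ is a deterministic square integrable function with values in the invertible $d\times d$ matrices. The process $M$ is a continuous martingale with $M_0=0$ and $d\langle M\rangle_t=a_t\,dt$, and for some $\gamma>0$*

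$$a_0=Ea_t=I,\qquad E|a_t-a_s|^2\le C|t-s|^{2\gamma}.\tag{3.1}$$

So $\beta\beta^\top$ is the mean covariance of the returns and $a$ is the normalized spot covariance. Deterministic volatility is the case $a=I$.

Let $\mathbb V$ and $\mathbb S$ be the $L^2[0,T]$-spaces of functions with values in $\mathbb R^d$ and in the symmetric $d\times d$ matrices, respectively. Write $(f,w)=\int_0^T\operatorname{tr}(fw)\,dt$. A *kernel* is a measurable family of linear maps $K(t,s)$ from $\mathbb R^d$ to the symmetric matrices, vanishing for $s>t$, such that for some $\gamma>0$

$$\int_0^T|K(t,s)-K(t',s)|^2\,ds\le C|t-t'|^{2\gamma}.\tag{3.2}$$

It maps $x\in\mathbb V$ to the continuous function $(Kx)(t)=\int_0^tK(t,s)x(s)\,ds$. For $c>0$ we consider the equation

$$d\langle M\rangle_t=a_t\,dt,\qquad a_t=cI+\int_0^tK(t,s)\,dM_s.\tag{$E_c$}$$

A *solution* is a continuous square integrable martingale $M$ on some filtered space, with $M_0=0$ and $Ea_t=cI$, for which $(E_c)$ holds.

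Let $\theta:[0,T]\to\mathbb R^d$ be bounded and measurable. The operator $w\mapsto K(w\theta)$ on $\mathbb S$ has a square integrable Volterra kernel and hence spectral radius zero. Let $G_\theta$ be the inverse of $w\mapsto w-K(w\theta)$, and put

$$v_\theta=G_\theta I,\qquad K_\theta(\cdot,s)y=G_\theta\big(K(\cdot,s)y\big).$$

Then $K_\theta$ is square integrable, it vanishes for $s>t$, and

$$v_\theta=I+K(v_\theta\theta)=I+K_\theta\theta,\tag{3.3}$$

$$K_\theta x=Kx+K\big((K_\theta x)\theta\big)=Kx+K_\theta\big((Kx)\theta\big).\tag{3.4}$$

We use the continuous version of $v_\theta$. By Lemma A.1 below, it is the mean spot covariance of a solution of $(E_1)$ under the alternative with likelihood process $\mathcal E(\int\theta\,dM)$. Uniqueness in (3.3) shows, for bounded $x$:

$$\text{if } w=I+Kx\text{ has a bounded inverse on }\{x\ne0\},\text{ then }w=v_\theta\text{ with }\theta=w^{-1}x.\tag{3.5}$$

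Here $\theta=0$ where $x=0$.

**Definition 3.3** *A kernel $K$ is of hazard type if there are measurable functions $e_1,\dots,e_d:[0,T]\to\mathbb R^d$, pairwise orthogonal and of length $0$ or $1$ at each time, with the following properties. Put $e=e_1+\dots+e_d$.*

*(i) For a.e. $(t,s)$, $K(t,s)y=0$ whenever $y$ is orthogonal to all $e_i(s)$.*

*(ii) For a.e. $(t,s)$, $(K(t,s)y)\,e_i(t)$ is a multiple of $e_i(t)$ for all $y$ and $i$.*

*(iii) For each $\lambda>0$ and $i$, the matrices $v_{-\lambda e}(t)$ and $K_{-\lambda e}(t,s)e_i(s)$ are positive semidefinite a.e.*

The name comes from the following models. Let $J^1,\dots,J^d$ be counting processes with hazard rates $\lambda^2e_i(t)^\top a^\lambda_te_i(t)$, where

$$a^\lambda_t=c\,v_{-\lambda e}(t)+\frac1\lambda\sum_i\int_{(0,t)}K_{-\lambda e}(t,s)e_i(s)\,dJ^i_s.\tag{3.6}$$

By (iii), this is a linear Hawkes process in which past events can only raise the hazards. Let $W$ be an independent Brownian motion, put $P^\perp=I-\sum_ie_ie_i^\top$, and define $M^\lambda_0=0$ and

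$$dM^\lambda=\sum_ie_i\Big(\frac{dJ^i}\lambda-\lambda\,e_i^\top a^\lambda e_i\,dt\Big)+(P^\perp a^\lambda P^\perp)^{1/2}\,dW.\tag{3.7}$$

**Theorem 3.4** *(a) For a market $X$ satisfying (A), the following assertions are equivalent:*

*(1) $X$ is complete and a limit of independent components.*

*(2) $M$ solves $(E_1)$ for a kernel of hazard type.*

*(b) For every kernel of hazard type and every $c>0$, equation $(E_c)$ has a solution, which is unique in law. It is the weak limit in $D[0,T]$ of the hazard models $M^\lambda$ as $\lambda\to\infty$. For $c=1$ and every $\beta$ as in (A), it defines a market satisfying (A).*

The proof can be found in the appendix.

**Remark 3.5 (Structure of the limits)** (a) At each time the noise splits along deterministic directions. The directions $e_i(t)$ are mutually uncorrelated and drive the future volatility. The remaining directions have no influence on it and form a mixed normal part. The Gaussian limit of Janssen and Tietje (2013b) is the case $K=0$.

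(b) Some of the assets may be options. For $0<z<1$, the price process of the claim $(X^i_T)^z$ in a product model is the product of its price processes in the components. Theorem 3.4 therefore also applies to a limit which becomes complete after finitely many such options are added, provided their prices converge jointly and the enlarged market satisfies (A).

(c) Other incomplete limits are not treated here. For complete limits with jumps we have only the necessary condition of Proposition 3.2.

## 4 Fractional volatility and models with one asset

Janssen and Tietje (2013b) close with a statistical experiment built from a fractional Brownian motion with index $H>1/2$. In the present class of markets, fractional behaviour appears in the volatility, and only the range $H\le1/2$ is possible. For different arguments in favour of rough volatility see Jusselin and Rosenbaum (2020) and Fukasawa (2021).

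**Corollary 4.1** *Let $X$ be complete and a limit of independent components. If (A) holds with $\gamma>1/2$, then $M$ is a standard Brownian motion. Thus $X$ is a Black–Scholes market with deterministic volatility $\beta$.*

**Proof:** By Theorem 3.4, $M$ solves $(E_1)$. By Itô's isometry, (3.2) holds with the same $\gamma$. Let $|x|\le1$ and $\Lambda=[r,r+\delta]$. Comparing $K(t,\cdot)$ with $K(r,\cdot)$ gives

$$|K(x1_\Lambda)(t)|\le\varepsilon:=C\delta^{\gamma+1/2}\qquad\text{for }t\in\Lambda .$$

By (3.5), both functions $I\pm K(x1_\Lambda)/(2\varepsilon)$ are of the form $v_\theta$. By Lemma A.1 they are positive definite on all of $[0,T]$. So $K(x1_\Lambda)(t)$ has operator norm at most $2\varepsilon$ for every $t$. Summing over $T/\delta$ intervals and letting $\delta\to0$ gives $Kx=0$. Hence $a=I$. $\square$

**Corollary 4.2** *For $d=1$ and a kernel $K$, the following assertions are equivalent:*

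*(1) $(E_1)$ has a solution.*

*(2) $v_\theta\ge0$ for all bounded $\theta$.*

*(3) $K$ is of hazard type.*

*Consequently, a complete market with one asset which satisfies (A) and is a product of two i.i.d. markets has, for every $n$, the law of a product of $n$ i.i.d. markets.*

**Proof:** Theorem 3.4(b) gives (3) ⇒ (1), and Lemma A.1 gives (1) ⇒ (2). Assume (2). By Proposition A.5 it suffices to solve $(E_c)$ for every $c>0$.

As in Abi Jaber, Larsson and Pulido (2019), we switch off the noise near zero. The function $\sigma_\eta(y)=(\sqrt{y^+}-\sqrt\eta)^+$ is Lipschitz, and $\int_{t-\delta}^tK(t,s)^2ds\le C\delta^{2\gamma}$. Picard iteration therefore solves

$$V_t=c+\int_0^tK(t,s)\,dU_s,\qquad dU=\sigma_\eta(V)\,dW .$$

By (A.1), $V$ has bounded moments of all orders and a continuous version.

Let $x^\delta$ be the slope of the polygonal interpolation of $U$ on a grid of mesh $\delta$. By Lemma A.2, $w^\delta=c+Kx^\delta$ tends uniformly to $V$, a.s. along a subsequence. The slope vanishes on grid intervals on which $V\le\eta$. So, for small $\delta$, we have $w^\delta>\eta/2$ wherever $x^\delta\ne0$. Now (3.5) and (2) give $w^\delta\ge0$, and hence $V\ge0$.

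It follows that $0\le V-\sigma_\eta(V)^2\le2\sqrt{\eta V}$. Since $EV_t=c$, Lemma A.4 yields a solution of $(E_c)$ as $\eta\to0$.

The last statement follows from Lemma A.6 with $n=2$, Theorem 3.4 and Proposition 3.2. $\square$

**Example 4.3 (Rough Heston models)** Let $0<H\le1/2$, $\alpha=H+1/2$ and $k(t)=\nu t^{\alpha-1}/\Gamma(\alpha)$ with $\nu>0$. Take $d=1$, $K(t,s)=k(t-s)$ and $e=1$. Then (3.2) holds with $\gamma=H$, and

$$v_{-\lambda}(t)=\sum_{j\ge0}\frac{(-\lambda\nu t^\alpha)^j}{\Gamma(\alpha j+1)},\qquad K_{-\lambda}(t,s)=-\frac1\lambda v'_{-\lambda}(t-s).$$

This Mittag-Leffler function is positive and decreasing, see Pollard (1948). So $K$ is of hazard type, and the threshold in Corollary 4.1 is sharp.

For $d=2$, the kernel $K(t,s)y=k(t-s)y_1I$ is of hazard type with $e_1=(1,0)^\top$ and $e_2=0$. If $\beta$ has first row $\sigma(\rho,\sqrt{1-\rho^2})$, the first asset follows a rough Heston model with correlation $\rho$, and the second asset completes the market.

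## A Appendix: proof of Theorem 3.4

### A.1 Solutions of the Volterra equation

Let $U$ be a continuous martingale with $d\langle U\rangle_t=b_t\,dt$. For deterministic $h$ and $p\ge1$, the inequalities of Burkholder–Davis–Gundy and Minkowski give

$$\Big\|\int_0^Th\,dU\Big\|_{L^{2p}(Q)}\le C_p\,\|h\|_{L^2[0,T]}\,\sup_t\|b_t\|_{L^p(Q)}^{1/2}.\tag{A.1}$$

For a solution of $(E_c)$, induction over $p=1,2,4,\dots$ shows that all moments of $a_t$ are bounded in $t$. By (3.2) and Kolmogorov's criterion we may take $a$ continuous.

Since $\sup_t\|K(t,\cdot)\|_{L^2}<\infty$, the adjoint $K^*$ is bounded from $L^1$ to $\mathbb V$. For integrable symmetric $f$ we have

$$(f,a)=c\,(f,I)+\int_0^TK^*f\,dM.\tag{A.2}$$

**Lemma A.1** *Let $M$ solve $(E_c)$.*

*(a) For $\theta\in\mathbb V$, $\mathcal E(\int\theta\,dM)$ is the likelihood process of a probability measure $Q_\theta\sim Q$, and $\sup_tE_\theta|a_t|^2<\infty$. For bounded $\theta$, $v_\theta(t)=E_\theta a_t/c$ is positive definite for every $t$.*

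*(b) The law of $M$ is determined by $c$ and $K$, and $M$ is affine.*

**Proof:** (a) For large $\ell$ let $\tau=\inf\{t:|a_t|\ge\ell\}\wedge T$. Let $Q_\ell$ have density $\mathcal E(\int\theta\,dM)_\tau$. Under $Q_\ell$, the process $U=M^\tau-\int_0^{\cdot\wedge\tau}a\theta\,ds$ is a martingale, and on $\{t\le\tau\}$

$$a_t=cI+\int_0^tK(t,s)\,dU_s+K(a\theta)(t).$$

Hence the finite function $\Phi(t)=\sup_{r\le t}E_\ell(|a_r|^21_{\{r\le\tau\}})$ satisfies

$$\Phi(t)\le C\Big(1+\Phi(t)^{1/2}+\int_0^t\Phi|\theta|^2ds\Big).$$

Gronwall's lemma bounds $\Phi$ independently of $\ell$. So the entropies $\frac12E_\ell\int_0^\tau\theta^\top a\theta\,ds$ are bounded, and the densities are uniformly integrable. This proves the first sentence.

Taking expectations shows that $w=E_\theta a$ solves $w=cI+K(w\theta)$. It is positive definite because $a_t\ge0$, $Ea_t=cI$ and $Q_\theta\sim Q$.

(b) We use a Riccati equation, as in Abi Jaber, Larsson and Pulido (2019). For small $h\in\mathbb V$, the contraction principle solves $\psi=h+\frac12K^*(\psi\psi^\top)$ in $\mathbb V$. By (A.2),

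$$\mathcal E\Big(\int\psi\,dM\Big)_T=\exp\Big(\int_0^Th\,dM-\frac c2\|\psi\|^2\Big).$$

Part (a) gives $E\exp\int h\,dM=\exp(c\|\psi\|^2/2)$, which determines the law. By (A.2), all entries of $\langle M\rangle_t$ lie in $\mathcal H(M)$, and so they have exponential moments. Thus $M$ is regular and affine. $\square$

**Lemma A.2** *Let $\Pi_\delta$ be linear contractions of $L^2[0,T]$ which converge strongly to the identity. Let $U=U^\delta$ be continuous martingales, possibly under different measures, with $d\langle U\rangle_t=b_t\,dt$. Assume that each moment of $b_t$ is bounded uniformly in $t$ and $\delta$. Then, for continuous versions,*

$$\sup_t\Big|\int_0^T(1-\Pi_\delta)K(t,\cdot)\,dU\Big|\to0\quad\text{in probability.}$$

**Proof:** By (A.1), the integrals tend to zero for fixed $t$. By (A.1), (3.2) and Kolmogorov's criterion, they are tight in $C[0,T]$. $\square$

Suppose that $\Pi_\delta$ averages over the intervals of the grid $t_j=j\delta$. Then $\int\Pi_\delta K(t,\cdot)\,dU=(Kx^\delta)(t)$, where $x^\delta$ is the slope of the polygonal interpolation of $U$. In part (b) of the next lemma we use a delayed interpolation, following the idea of Millet and Sanz-Solé (1994).

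**Lemma A.3** *Let $M$ solve $(E_c)$.*

*(a) Almost every path of $a$ is a uniform limit of functions $cv_\theta$ with bounded $\theta$.*

*(b) For bounded $\theta$ and $h_1,\dots,h_k\in\mathbb V$, the point $(\int h_i\cdot cv_\theta\theta\,dt)_{i\le k}$ lies in the support of $(\int h_i\,dM)_{i\le k}$.*

**Proof:** (a) Let $0<\eta<1$. By Lemma A.2, $cI+(1-\eta)Kx^\delta$ tends uniformly to $\eta cI+(1-\eta)a$, a.s. along a subsequence. For small $\delta$ it is positive definite, and (3.5) applies. Now let $\eta\to0$.

(b) Put $x=cv_\theta\theta$, so that $cv_\theta=cI+Kx$. Choose $\eta>0$ with $cv_\theta\ge2\eta I$, and let $\tau=\inf\{t:|a_t-cv_\theta(t)|\ge\eta\}\wedge T$. Define recursively

$$y_t=x(t)-\frac{U_{t_j}-U_{t_{j-1}}}\delta\quad(t_j<t\le t_{j+1}),\qquad U_t=M_{t\wedge\tau}-\int_0^{t\wedge\tau}y\,ds,$$

with $y=x$ on the first interval.

Consider $\mathcal E(\int1_{[0,\tau]}a^{-1}y\,dM)$. On $(t_j,t_{j+1}]$, the increase of the bracket of the integral is bounded by a finite $\mathcal F_{t_j}$-measurable variable. So this exponential defines a probability measure $Q^\delta\sim Q$. Under $Q^\delta$, $U$ is a martingale with uniformly bounded $d\langle U\rangle/dt$.

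Let $\Pi_\delta h$ on each grid interval be the average of $h$ over the next one, and zero on the last. If $h$ vanishes after $t$, then on $\{t\le\tau\}$

$$\int h\,dM-\int h\cdot x\,ds=\int(1-\Pi_\delta)h\,dU.\tag{A.3}$$

Apply this to $K(t,\cdot)$. Lemma A.2 gives $\sup_{t\le\tau}|a_t-cv_\theta(t)|\to0$ in $Q^\delta$-probability, and hence $Q^\delta(\tau=T)\to1$. Now (A.3) with $h=h_i$ shows that each neighbourhood of the given point has positive $Q^\delta$-probability for small $\delta$. Therefore it has positive $Q$-probability. $\square$

### A.2 Convergence of the hazard models

**Lemma A.4** *Let $M^k$ be square integrable martingales with $M^k_0=0$ whose jumps are bounded by constants tending to zero. Suppose that $d\langle M^k\rangle_t=a^k_t\,dt$, that $Ea^k_t\le cI$ a.e., and that*

$$E\Big\|a^k-cI-\int K(\cdot,s)\,dM^k_s\Big\|_{\mathbb S}^2\to0 .$$

*Then $M^k$ converges in law to a solution of $(E_c)$.*

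**Proof:** The moments $E\|a^k\|^2_{\mathbb S}$ are bounded. So the processes $\langle M^k\rangle$ are tight in $C[0,T]$, and the $M^k$ have bounded fourth moments. Tightness of the predictable variations in $C[0,T]$ implies tightness of the martingales, see Jacod and Shiryaev (2003), Theorem VI.4.13. By uniform integrability, every limit point of $(M^k,\langle M^k\rangle)$ has the form $(M,\langle M\rangle)$ with a continuous martingale $M$.

We have $E(\int h\,dM^k)^2\le c\|h\|^2$, and the same holds for $M$. Approximation by step functions shows that $\int h\,dM^k$ converges jointly to $\int h\,dM$ for $h\in\mathbb V$. Therefore

$$\langle M\rangle_t=ctI+\int_0^t\Big(\int_0^tK(r,s)\,dr\Big)dM_s ,$$

which is the integrated form of $(E_c)$. By Lemma A.1(b), the limit point is unique. $\square$

**Proof of Theorem 3.4(b):** Write $v=v_{-\lambda e}$ and $K'=K_{-\lambda e}$. By (3.3) and (3.4), the eigenvector property (ii) passes to $v$ and $K'$, and hence to $a^\lambda$. Property (i) passes to $K'$. For a matrix $w$ with the eigenvector property,

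$$\sum_i(e_i^\top we_i)e_i=we,\qquad\sum_i(e_i^\top we_i)e_ie_i^\top+P^\perp wP^\perp=w.\tag{A.4}$$

Construct $J$ generation by generation as a Poisson cluster process, as in Hawkes and Oakes (1974). The mean of $a^\lambda$ is then the Neumann series for the equation

$$w=cv+\lambda K'(we).$$

This series converges in $\mathbb S$, since $K'$ is a square integrable Volterra kernel. By (3.3), the unique solution is $w=cI$. So $J$ has finitely many points and $Ea^\lambda=cI$.

By (A.4), $d\langle M^\lambda\rangle_t=a^\lambda_t\,dt$. By (i) and (A.4), equation (3.6) reads

$$a^\lambda=cv+\int K'(\cdot,s)\,dM^\lambda_s+\lambda K'(a^\lambda e)\quad\text{in }\mathbb S .$$

Apply $G_{-\lambda e}^{-1}$, which is the map $w\mapsto w+\lambda K(we)$. The term $\lambda K(a^\lambda e)$ appears on both sides and cancels. We obtain the exact identity

$$a^\lambda=cI+\int K(\cdot,s)\,dM^\lambda_s .$$

The jumps of $M^\lambda$ have length $1/\lambda$. Lemma A.4 gives existence and convergence. Lemma A.1 gives uniqueness and the martingale property of the prices. Finally, (3.1) follows from (3.2) by Itô's isometry. $\square$

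### A.3 Necessity of the hazard condition

**Proposition A.5** *If $(E_c)$ has solutions for a sequence of values $c\to0$, then $K$ is of hazard type.*

**Proof:** All functions $\theta$ below are bounded. After a change on a null set, $K(\cdot,s)$ is square integrable for every $s$.

Let $\mathcal P$ be the set of $f\in\mathbb S$ such that $\operatorname{tr}(fv_\theta)\ge0$ a.e. for every $\theta$. Write $w\succeq0$ if $(f,w)\ge0$ for all $f\in\mathcal P$. This defines a weakly closed convex cone in $\mathbb S$. It contains all $v_\theta$ and, by Lemma A.3(a), almost all paths of $a$. The set $\mathcal P$ contains all positive semidefinite functions and is stable under multiplication by indicators. Hence $w\succeq0$ implies that $w$ is positive semidefinite a.e., and that $\operatorname{tr}(fw)\ge0$ a.e. for each $f\in\mathcal P$.

Define the closed convex cones

$$\Gamma_s=\{y\in\mathbb R^d:K_\theta(\cdot,s)y\succeq0\text{ for all }\theta\}.$$

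If $x\in\mathbb V$ satisfies $x(s)\in\Gamma_s$ a.e., we call it *positive*. In this case $K_\theta x\succeq0$.

The set $\mathcal P$ is separable, and $G_\theta$ is norm continuous under bounded a.e. convergence of $\theta$. So there is a sequence $h_k=K_{\theta_k}^*f_k$, with $f_k\in\mathcal P$, such that

$$\Gamma_s=\{y:h_k(s)\cdot y\ge0\text{ for all }k\}.$$

*Step 1: a decomposition of the covariances.* We claim that

$$w\succeq0\ \Longrightarrow\ \text{for a.e. }s,\ w(s)\text{ is a finite sum }\sum_ly_ly_l^\top\text{ with }y_l\in\Gamma_s.\tag{A.5}$$

Let $M$ solve $(E_c)$. Apply $G_{\theta_i}$ to the identity $a-K(a\theta_i)=cI+\int K(\cdot,r)(dM_r-a_r\theta_i\,dr)$. By Lemma A.1(a),

$$0\le\zeta^i_t:=E_{\theta_i}\big((f_i,a)\,|\,\mathcal F_t\big)=c\,(f_i,v_{\theta_i})+\int_0^th_i\,dM-(\phi_{i,t},a),$$

where $\phi_{i,t}=\frac12(h_i\theta_i^\top+\theta_ih_i^\top)1_{[0,t]}$.

Fix $k$. Let $A$ and $A^t$ be the $k\times d$ matrix functions with rows $h_i$ and $h_i-K^*\phi_{i,t}$, respectively. By (A.2),

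$$\zeta_t=c\,\alpha_t+\int_0^tA^t\,dM\in[0,\infty)^k,$$

where $\alpha_t$ and $A^t$ are deterministic and do not depend on $c$. Since $K$ is a Volterra kernel,

$$\|A^t-A\|_{L^2[s,t]}\le C\,\|K\|_{L^2([s,t]^2)}\,\|A\|_{L^2[s,t]}.\tag{A.6}$$

Let $S$ be a copositive matrix, that is, a symmetric $k\times k$ matrix whose quadratic form is nonnegative on $[0,\infty)^k$. For $s<t$ put $\mu=c\,\alpha_t+\int_0^sA^t\,dM$. Then

$$0\le E(\zeta_t^\top S\zeta_t|\mathcal F_s)=\mu^\top S\mu+\int_s^t\operatorname{tr}\Big\{(A^{t\top}SA^t)(r)\Big(cI+\int_0^sK(r,q)\,dM_q\Big)\Big\}dr .$$

Because $K^*$ maps $L^1$ to $\mathbb V$, the right side is a continuous function of finitely many deterministic integrals of $M$. By Lemma A.3(b), the inequality remains true when $dM_q$ is replaced by $c\,x(q)\,dq$, where $x=v_\theta\theta$ and $\theta$ is arbitrary.

After this replacement, the first term is a constant times $c^2$ and the second is a constant times $c$. Dividing by $c$ and letting $c\to0$ gives

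$$\int_s^t\operatorname{tr}\big\{A^{t\top}SA^t\,\big(I+K(x1_{[0,s]})\big)\big\}\,dr\ge0 .$$

Divide by $t-s$ and let $t\downarrow s$, where $s$ is a Lebesgue point of $A^\top SA$ and of $|A|^2$. By (A.6) and (3.3) we get $\operatorname{tr}(A^\top SA\,v_\theta)(s)\ge0$. Thus $A^\top SA/(1+|A|^2)\in\mathcal P$.

Now let $w\succeq0$. Using a countable dense set of copositive $S$, we see that $AwA^\top$ lies in the dual of the copositive cone for a.e. $s$. This means that $AwA^\top=YY^\top$ for a matrix $Y$ with nonnegative entries.

Write $w(s)=\sigma\sigma^\top$, and add zero columns until $\sigma$ and $Y$ have equally many. Then $Y=A\sigma O$ for an orthogonal matrix $O$. The columns $y_l$ of $\sigma O$ satisfy $w(s)=\sum y_ly_l^\top$ and $h_i(s)\cdot y_l\ge0$ for $i\le k$. By Carathéodory's theorem, $d(d+1)/2$ rescaled columns suffice. Their squared lengths are at most $\operatorname{tr}w(s)$. Letting $k\to\infty$ along a subsequence proves (A.5).

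*Step 2: an interior direction.* Let $L_s$ be the orthogonal complement of $\{y:K(\cdot,s)y=0\}$, and let $P(s)$ be the orthogonal projection onto $L_s$. Then $L_s^\perp\subset\Gamma_s$. Put $p=K^*I$ and $u=p/|p|$, with $u=0$ where $p=0$.

We have $p(s)\in L_s$, and $p(s)\cdot y=\int\operatorname{tr}(K(t,s)y)\,dt>0$ for $y\in\Gamma_s\setminus L_s^\perp$. Together with (A.5), this gives:

$$w\succeq0\ \Longrightarrow\ wu\text{ is positive, and }wP=0\text{ a.e. on }\{u^\top wu=0\}.\tag{A.7}$$

Apply (A.5) to $I=v_0$. For $z\in L_s$ we obtain

$$u(s)+\varepsilon z=\sum_l(y_l\cdot u(s)+\varepsilon\,y_l\cdot z)\,y_l .$$

This lies in $\Gamma_s$ for small $|\varepsilon|$, because $y_l\cdot u(s)=0$ implies $y_l\cdot z=0$. So $u(s)$ is an interior point of $\Gamma_s$ for a.e. $s$.

Let $\mathcal D$ be the space of bounded $x$ such that both $Cu\pm x$ are positive for some constant $C$. It is dense in $\mathbb V$ and stable under multiplication by bounded scalar functions. For bounded $x$ and small $\varepsilon$, (3.5) gives $I\pm\varepsilon Kx\succeq0$. Hence $(Kx)u\in\mathcal D$ by (A.7).

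*Step 3: a limit of the resolvents.* By (3.3), $\lambda K_{-\lambda u}u=I-v_{-\lambda u}\le I$. For $x\in\mathcal D$ it follows that $-CI\le\lambda K_{-\lambda u}x\le CI$.

Let $Bx$ be the weak limit in $\mathbb S$ of $\lambda K_{-\lambda u}x$ along a fixed free ultrafilter on $\mathbb N$. The map $B$ is linear on $\mathcal D$. We have $I-Bu\succeq0$, and $Bx\succeq0$ for positive $x$. If $x$ vanishes on $[0,s)$, so does $Bx$. Since $K_{-\lambda u}x\to0$, (3.4) yields

$$Kx=K\big((Bx)u\big)=B\big((Kx)u\big),\qquad x\in\mathcal D.\tag{A.8}$$

We show that $x\mapsto(Bx)P$ acts locally in time. For a measurable set $\Lambda$ put $m_\Lambda=u^\top B(u1_\Lambda)u$. This is additive in $\Lambda$, and $0\le m_\Lambda\le|u|^2$. Pairing the first equality of (A.8) with $I$ gives

$$\int_0^T|p|\,m_\Lambda\,ds=\int_\Lambda|p|\,ds .$$

For $\Lambda=[s,T]$, the function $m_\Lambda$ vanishes outside $\Lambda$. Therefore $m_\Lambda=|u|^21_\Lambda$. This formula extends to finite unions of intervals by additivity. It then extends to all $\Lambda$, because $\int|p|\,|m_\Lambda-m_{\Lambda'}|\le\int_{\Lambda\triangle\Lambda'}|p|$.

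Apply (A.7) to $I-Bu$ and to $B(u1_\Lambda)$. We get $(Bu)P=P$, and $B(u1_\Lambda)P=0$ outside $\Lambda$. For $x\in\mathcal D$ we have

$$0\le B\big((Cu+x)1_\Lambda\big)\le2C\,B(u1_\Lambda),$$

so $B(x1_\Lambda)P=0$ outside $\Lambda$ as well. The same argument for the complement of $\Lambda$ gives $B(x1_\Lambda)P=1_\Lambda(Bx)P$.

Since $|B(\varphi x)|\le C'\sup|\varphi|$, uniform approximation extends this to all bounded scalar functions $\varphi$. By (A.8) it follows that $K(\varphi\,(x-(Bx)u))=0$ for all such $\varphi$. Hence $x-(Bx)u$ takes values in $L_s^\perp$ a.e. In summary,

$$(Bu)P=P,\qquad B(\varphi x)P=\varphi\,(Bx)P,\qquad P(Bx)u=Px.\tag{A.9}$$

*Step 4: extreme rays.* The following argument adapts the idea of the no-broadcasting theorem of Barnum, Barrett, Leifer and Wilce (2007).

The cone $\Gamma_s\cap L_s$ is closed and contains no line. By the theorems of Minkowski and Carathéodory,

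$$u(s)=x_1(s)+\dots+x_d(s),$$

where the nonzero $x_i(s)$ are linearly independent and lie on extreme rays of this cone. They can be chosen measurably. Indeed, these conditions define a Borel set by the Arsenin–Kunugui theorem, and von Neumann's selection theorem applies; see Kechris (1995), Theorems 18.18 and 18.1.

Let $\Lambda$ be a set on which all $x_i$ are bounded. Then $x_i1_\Lambda$ is a positive element of $\mathcal D$. By (A.5) and (A.9), at a.e. $s\in\Lambda$,

$$B(x_i1_\Lambda)=\sum_ly_ly_l^\top,\qquad x_i=\sum_l(y_l\cdot u)\,Py_l,\qquad y_l\in\Gamma_s .$$

The vectors $Py_l$ lie in $\Gamma_s\cap L_s$, and $y_l\cdot u>0$ unless $Py_l=0$. By extremality, each $Py_l$ is a nonnegative multiple of $x_i$. Hence $B(x_i1_\Lambda)P=z_ix_i^\top$, where $Pz_i$ is a nonnegative multiple of $x_i$. We take $z_i=0$ if $x_i=0$.

Summing over $i$ gives $P=\sum z_ix_i^\top$. Linear independence forces $z_i=Pz_i$. By the last identity of (A.9), therefore,

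$$B(x_i1_\Lambda)P=e_ie_i^\top\text{ on }\Lambda,\qquad\text{where }e_i=x_i/\sqrt{x_i\cdot u},$$

with $e_i=0$ if $x_i=0$. Countably many sets $\Lambda$ cover $[0,T]$, so $P=\sum e_ie_i^\top$ a.e. The nonzero $e_i(s)$ are linearly independent, and hence they form an orthonormal basis of $L_s$. This proves (i) of Definition 3.3. Property (iii) holds because $e_i(s)\in\Gamma_s$ and $v_\theta\succeq0$.

Finally, let $z\in\mathcal D$ and write $Pz=\sum\varphi_ix_i$. The map $B$ annihilates functions with values in $L_s^\perp$. On sets where all $x_i$ and $\varphi_i$ are bounded, (A.9) thus gives $(Bz)P=\sum\varphi_ie_ie_i^\top$. So this identity holds a.e.

Take $z=(Kx)u$ with $x\in\mathcal D$. By (A.8), $(Kx)e_i$ is a multiple of $e_i$ a.e. Since $\mathcal D$ is dense in $\mathbb V$, (ii) follows. $\square$

### A.4 Conclusion

**Lemma A.6** *Let $X$ satisfy (A), be complete, and have the law of a product of $n>d$ i.i.d. markets. Then $M$ solves $(E_1)$ for a unique kernel $K$, and $(E_{1/n})$ has a solution for this kernel.*

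**Proof:** We work on the product space. Let $R'$ be the return process of a component. By Lemma 2.6(b), $R=R'^\Sigma$. Since the copies never jump together, $R'$ is continuous.

Put $M'=\int\beta^{-1}dR'$. Then $M'^\Sigma=M$ and $\langle M'\rangle^\Sigma_t=\langle M\rangle_t\in L^2$. Lemma 2.6(b) and summation over the copies give

$$\langle M'\rangle_t=\frac tnI+\int_0^t\kappa(t,s)\,dM'_s,\qquad\langle M\rangle_t=tI+\int_0^t\kappa(t,s)\,dM_s .$$

By (3.1), the second process has the $L^2$-derivative $a_t$. By Itô's isometry, $t\mapsto\kappa(t,\cdot)$ has an $L^2$-derivative $K(t,\cdot)$. It satisfies (3.2) and is determined by $M$ up to null sets. Differentiating both equations gives $(E_{1/n})$ and $(E_1)$. $\square$

**Proof of Theorem 3.4(a):** Assume (1). By Proposition 3.2 and Lemma A.6, $M$ solves $(E_1)$, and $(E_{1/n})$ is solvable with the same kernel for all $n>d$. Proposition A.5 gives (2).

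Assume (2). By Lemmas A.1(b) and 2.7, $M$ has property (ii) of Definition 2.1 in its own filtration. Since $\beta$ is deterministic and invertible, $M$, $R$ and $X$ generate the same filtration, and $M$ and $R$ have the same stochastic integrals. So $X$ is complete.

By part (b), $(E_{1/n})$ has a solution $M'$ for every $n$. The sum of $n$ independent copies of $M'$ solves $(E_1)$ and therefore has the law of $M$. By Lemma A.1(a), $\int\beta\,dM'$ is the return process of a market. By (2.1), $X$ has the law of the product of $n$ independent copies of this market. This proves (1). $\square$
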